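\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
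\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}
\newcommand{\RCP}{\texttt{RCP}}
\newcommand{\ERCP}{\texttt{ERCP}}

\title{Exact Conditional Coverage with an Unknown Rectifier:\\ The Linear Span Decides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a learned rectification of a conformity score can give conditional coverage in finite samples while marginal coverage stays exact. In our model, the score becomes independent of the covariates after subtraction of an unknown function from a given class, and the noise law is arbitrary. We construct prediction sets whose conditional coverage \emph{equals} the nominal level under this model and whose marginal coverage equals it under every distribution. For noise with finite variance and bounded density, their mean squared distance to the oracle set is $O(r_n/n)$, where $r_n$ is the expected dimension of the linear span of the class on the sample. This order is minimax among exact methods, even for broad families of nonlinear classes. For many smooth classes we prove more: exact coverage on the class forces exact coverage on its whole linear span. Some one-parameter classes therefore admit only trivial methods. The same holds when only one quantile is rectified, and when a center and a continuously varying scale are both unknown.
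\end{abstract}

\section{Introduction}

Predictions that inform decisions about individuals need statements of uncertainty that hold for those individuals. Conformal prediction (CP; \citealp{vovk2005}) turns any predictive model into prediction sets with a finite-sample guarantee, but this guarantee is an average over the covariates. Coverage conditional on the covariates is unattainable by informative sets unless something is assumed about the distribution \citep{vovk2012,lei2014,barber2021}.

One response is to weaken the target to coverage over groups or over a class of covariate shifts \citep{gibbs2025}. Another is to weight the calibration points by their proximity to the test point \citep{guan2023}.

A third response is to transform the score. Rectified Conformal Prediction (\RCP; \citealp{plassier2025}) learns a function of the covariates, which we call a \emph{rectifier}, removes it from the score, and applies split CP to the result. Marginal validity is kept. Conditional coverage is controlled only approximately, even if the class of rectifiers is correctly specified, because the rectifier has to be estimated. This leaves a basic question open. Is the approximation a feature of plug-in methods, or is it unavoidable as soon as the rectifier and the noise law are unknown?

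We show that the answer depends on the \emph{linear span} of the class of rectifiers, and not on its number of parameters. Our \textbf{contributions} are the following.
\begin{itemize}
\item We introduce \emph{Exact Rectified Conformal Prediction} (\ERCP; Sections~\ref{sec:ercp} and~\ref{sec:impl}). Its marginal coverage is exactly $1-\alpha$ for every distribution. Its conditional coverage is exactly $1-\alpha$ whenever some member of the span makes the score independent of the covariates, whatever the noise law. For a span of dimension $D$, it approaches the oracle set at the parametric squared rate $D/n$, with no condition on the covariate law (Theorems~\ref{thm:valid} and~\ref{thm:rate}).
\item We show that in \emph{any} model, methods with exact conditional coverage can also be given exact distribution-free marginal coverage. Their conditional coverage and their rate are both preserved (Theorem~\ref{thm:wrap}).
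\item We prove a rigidity theorem. For many nonlinear classes, including tanh networks, a method that is exact on the class is exact on its span. This gives a matching lower bound, and hence the minimax risk of exact methods for each covariate law (Theorems~\ref{thm:rigid} and~\ref{thm:lower}, Corollary~\ref{cor:minimax}).
\item We prove that only trivial methods are exact in two other natural models: the common-quantile model that motivates \RCP, and a location--scale model with two unknown parameters (Theorem~\ref{thm:boundary}).
\end{itemize}

\section{Background}

We observe $(X_i,Y_i)$, $i=1,\dots,n$, and predict $Y_0$ from $X_0$. The covariates lie in a standard Borel space $\mathcal X$. A conformity score $V(x,y)\in\R$ has been fixed in advance, and $V_i=V(X_i,Y_i)$. A set $\C(x)\subseteq\R$ of score values defines the prediction set $\{y\colon V(x,y)\in\C(x)\}$. We therefore work with the pairs $(X_i,V_i)$, which are i.i.d.\ with law $P$ unless stated otherwise. A \emph{method} computes $\C(X_0)$ measurably from the $n$ observed pairs, $X_0$, and an independent random seed. We write $\bX=(X_0,\dots,X_n)$ and fix $\alpha\in(0,1)$.

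\paragraph{Marginal and conditional exactness.}
A method is \emph{marginally exact} if $\prob(V_0\in\C(X_0))=1-\alpha$ for every $P$. Conformal predictors with the usual randomization have this property \citep{vovk2005}. Conditional validity under $P$ means that $\prob(V_0\in\C(X_0)\mid X_0)\ge1-\alpha$ almost surely. Together, the two requirements force
\begin{equation}\label{eq:exact}
\prob\bigl(V_0\in\C(X_0)\mid X_0\bigr)=1-\alpha\quad\text{almost surely}.
\end{equation}
A method is \emph{conditionally exact} on a model $\mathcal P$ if \eqref{eq:exact} holds for every $P\in\mathcal P$. As in the impossibility results cited above, the probability includes the observed sample and the seed.

\paragraph{Distance to the oracle.}
The \emph{coin flip}, which returns $\varnothing$ with probability $\alpha$ and $\R$ otherwise, is exact in both senses. So we also measure accuracy. When the conditional laws $P_{V\mid X=x}$ are continuous, let $Q_{1-\beta}$ denote the lower $(1-\beta)$-quantile and put
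\[
\C^*_\beta(x)=\bigl(-\infty,Q_{1-\beta}(P_{V\mid X=x})\bigr],\qquad
\delta_\beta(\C)=P_{V\mid X=X_0}\bigl(\C(X_0)\,\triangle\,\C_\beta^*(X_0)\bigr).
\]
The \emph{risk} of a method is $R_n(\C,P)=\E[\delta_\alpha(\C)^2]$. The coverage given $X_0$, the sample and the seed is within $\delta_\alpha(\C)$ of $1-\alpha$, with equality for half-lines. For threshold sets, $R_n$ is thus the expected mean squared conditional error of \citet{kiyani2024}.

A method is \emph{trivial} at a design $\bx=(x_0,\dots,x_n)$ if it has the inclusion probabilities of the coin flip there. Precisely, for Lebesgue-almost every $(v_0,\dots,v_n)$, when it receives the pairs $(x_i,v_i)_{i\ge1}$ in uniformly random order, it excludes $v_0$ from $\C(x_0)$ with probability $\alpha$.

\section{Exact Rectified Conformal Prediction}\label{sec:ercp}

\paragraph{The rectification model.}
Let $\T$ be a class of measurable functions on $\mathcal X$. We denote by $\M(\T)$ the set of all laws under which
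\begin{equation}\label{eq:model}
V=\tau(X)+\eps,\qquad \tau\in\T,\qquad \eps\text{ independent of }X.
\end{equation}
The laws of $X$ and $\eps$ are arbitrary. Let $\F$ be the linear span of $\T$ and the constants. Write $f(\bx)=(f(x_0),\dots,f(x_n))$, and define $\T(\bx),\F(\bx)\subseteq\R^{n+1}$ accordingly.

\begin{assumption}\label{H:class}
The class $\T$ contains $0$, and some countable subclass has the same span as $\T$ on every finite subset of $\mathcal X$.
\end{assumption}

We assume \Hyp{H:class} throughout. Its first part can be arranged by subtracting a fixed member of $\T$ from the score. Its second part only ensures measurability. It holds if $\dim\F<\infty$, and for classes depending continuously on a Euclidean parameter. The central quantity is the \emph{expected rank}
\[
r_n=\E\bigl[\dim\F(\bX)\bigr]\in\bigl[1,\min\{\dim\F,n+1\}\bigr].
\]
If every nonzero $f\in\F$ satisfies $f(X)\ne0$ almost surely, each new point raises the rank until $\F$ is exhausted. In that case $r_n=\min\{\dim\F,n+1\}$.

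Both basic adjustments of \citet{plassier2025} fit in \eqref{eq:model}.

\begin{example}
For the additive adjustment, take $\tau(x)=\theta^\top\Phi(x)$, where $\Phi$ is a fixed feature map such as a spline basis or the last layer of a pretrained network.
\end{example}

\begin{example}
The multiplicative adjustment of a positive score becomes additive after taking logarithms. For instance, let $Y=\mu(X)+e^{\tau(X)}\xi$ in $\R^d$, where $\mu$ is the base predictor and $\xi\neq0$ is independent of $X$. The score $\log\|y-\mu(x)\|$ satisfies \eqref{eq:model}.
\end{example}

\paragraph{A motivation for \ERCP.}
If we subtract an estimate $\widehat\tau$, the term $\tau(x)-\widehat\tau(x)$ remains, and its law varies with $x$. Following \citet{leibickel2021}, one can instead form linear combinations of the scores that cancel every $\tau\in\F$ and have identical laws. Ranking them gives exact coverage but poor accuracy. A precise rank needs many combinations, and each of them imposes a new set of linear constraints.

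\ERCP\ matches the test point with \emph{one} observation at a time. This gives no useful rank. It does give an accurate prediction set together with an unbiased estimate of its miscoverage. We then treat $\alpha$ as a budget. The set is used with a small probability, its estimated miscoverage is charged to the budget, and the next set is built on fresh data at the level that spends what is left. The charges add up to $\alpha$ for every sample, so unbiased charges give exact coverage.

\section{Implementation of \ERCP}\label{sec:impl}

Let $\bar\alpha=\min\{\alpha,1-\alpha\}$ and choose an integer $m_0\ge1$. Set
\[
\gamma=\frac{\bar\alpha}{6},\qquad u=\frac1{1+\gamma},\qquad \rho=\frac{1-\sqrt u}{2},\qquad M=\Bigl\lceil\frac2{\bar\alpha}\Bigr\rceil,\qquad n_0=4M(m_0+1).
\]
The word \emph{level} always refers to miscoverage. Samples are split by index, and all random choices use fresh seeds.

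\paragraph{Matched residuals.}
Arrange distinct observations in an array $(X_{ji},V_{ji})$ with rows $j=0,\dots,\nu-1$ and columns $i=0,\dots,m$. Let $w\in\R^m$ be the solution of least Euclidean norm of
\begin{equation}\label{eq:weights}
f(X_{j0})=\sum_{i=1}^m w_if(X_{ji})\qquad\text{for all }f\in\F\text{ and all rows }j,
\end{equation}
if a solution exists. The residual of row $j$ is $e_j=V_{j0}-\sum_{i=1}^m w_iV_{ji}$. All rows use the same weights.

\paragraph{The rank rule.}
Let $\beta\in[1/M,1-1/M]$. Form an array with $\nu=M$ and $m=m_0$, with the test point in position $(0,0)$. Draw $J\in\{\lfloor M\beta\rfloor,\lceil M\beta\rceil\}$ with mean $M\beta$. A candidate value of $V_0$ is excluded if it puts $e_0$ among the $J$ largest residuals, with ties broken at random. If \eqref{eq:weights} has no solution, use the coin flip at level $\beta$.

\paragraph{The paired rule.}
Given a level $\beta$ and $N$ observations, form five disjoint parts of size $m=\lfloor N/5\rfloor$.
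\begin{enumerate}
\item For each point of part 2, compute its residual in the one-row array whose columns $1,\dots,m$ are part 1. Use the value $0$ if the weights do not exist. Let $q$ be the empirical $(1-\beta)$-quantile of these $m$ values.
\item For the $j$th point of part 5, form a two-row array. Row $0$ is the test point followed by part 3. Row $1$ is this $j$th point followed by part 4. With the weights of this array, put
\[
\C^{(j)}=\Bigl\{v\colon v-\sum_{i=1}^m w_iV_{0i}\le q\Bigr\},\qquad a_j=\1\{e_1>q\}.
\]
If the weights do not exist, let $\C^{(j)}$ be the coin flip at level $\beta$ and put $a_j=\beta$.
\item Return $\C^{(j)}$ for a uniformly random $j$, and the estimate $A=m^{-1}\sum_ja_j$.
\end{enumerate}

\paragraph{Balancing the level.}
Algorithm~\ref{alg} uses a \emph{stage rule}, which returns a set and an estimate in $[0,1]$, and a \emph{terminal rule}, which returns a set. The block sizes sum to at most $N/2$. Stage levels stay within $\gamma$ of the target $b$, and the terminal level stays within $2\gamma$ of it.

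\begin{algorithm}[t]
\caption{Balancing}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $N$ observations, target level $b$, stage rule, terminal rule, test input $X_0$.
\STATE $N_k\gets\lfloor\rho Nu^{k/2}\rfloor$ for $k\ge1$, and $K\gets\#\{k\colon N_k\ge n_0\}$.
\STATE Form disjoint blocks $\mathcal D_1,\dots,\mathcal D_K$ of sizes $N_1,\dots,N_K$.
\STATE $\beta_1\gets b$ and $k\gets1$.
\WHILE{$k\le K$ and $|\beta_k-b|\le\gamma$}
\STATE $(\C_k,A_k)\gets$ stage rule on $\mathcal D_k$ at level $\beta_k$.
\STATE $\beta_{k+1}\gets\beta_k+\gamma(\beta_k-A_k)$, then $k\gets k+1$.
\ENDWHILE
\STATE $\kappa\gets k$.
\STATE $\C_{\mathrm{end}}\gets$ terminal rule at level $\beta_\kappa$ on the observations outside the blocks.
\STATE Draw an independent $G\in\{1,2,\dots\}$ with $\prob(G\ge k)=u^{k-1}$.
\STATE \textbf{Output:} $\C_G$ if $G<\kappa$, and $\C_{\mathrm{end}}$ otherwise.
\end{algorithmic}
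\end{algorithm}

\paragraph{The \ERCP\ algorithm.}
We apply Algorithm~\ref{alg} twice, each time with the rank rule as terminal rule.

The first application secures conditional coverage. For $N\ge n_0/2$ and $|b-\alpha|\le\gamma$, let $\A_{N,b}$ be Algorithm~\ref{alg} with the paired rule as stage rule.

The second secures marginal coverage outside the model. Its stage rule is the \emph{holdout rule}. On a block of size $N_k$, this rule runs $\A_{\lceil N_k/2\rceil,\beta_k}$ on the first $\lceil N_k/2\rceil$ points. It returns the resulting set at $X_0$. Its estimate $A_k$ is the fraction of the remaining points that are missed when each of them serves as the test point, with its own seed.

\ERCP\ is Algorithm~\ref{alg} with $N=n$, $b=\alpha$ and the holdout rule. If $n<n_0$, it is the coin flip. Every terminal level is within $3\gamma=\bar\alpha/2$ of $\alpha$, so it lies in $[1/M,1-1/M]$. Every terminal rule has at least $n_0/4=M(m_0+1)$ observations available. Given a finite basis of $\F$, the computation consists of sorting and polynomially many least-squares problems.

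\section{Related Work}

\citet{gibbs2025} obtain exact coverage over a finite-dimensional class of covariate shifts without any model. This controls finitely many weighted averages of the conditional coverage. Equation~\eqref{eq:exact} controls the whole function, and so it needs a model.

Score transformations were studied by \citet{colombo2024} and \citet{plassier2025}. The bound of the latter contains the error of the fitted quantile and a calibration term of order $n^{-1/2}$. \citet{chen2026} improve the fitting objective, and \citet{min2026} bound the conditional coverage error of a large family of weighted methods. Exact statements are available for \emph{known} transformations. \citet{dewolf2025} treat oracle normalization, and \citet{laplante2026} shows that split CP has the same coverage at almost all $x$, for all levels and sample sizes, if and only if the score is independent of $X$. Our results concern transformations that must be learned.

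In linear regression, the Student prediction interval is conditionally exact for Gaussian errors. \citet{vovk2009} compare it with conformal predictors. For unknown error laws, asymptotic or approximate conditional guarantees are given by \citet{steinberger2023}, \citet{zhang2023} and \citet{fadnavis2026}. We know of no published method that is exact in both senses for arbitrary errors and attains the parametric rate.

Our construction builds on several existing ideas. Matched residuals and the rank rule adapt the cyclic permutation test of \citet{leibickel2021} from testing to prediction. Averaging leverages by exchangeability follows \citet{forster2002}. The update in Algorithm~\ref{alg} resembles adaptive conformal inference \citep{gibbs2021}, which compares the error with a fixed target and controls a long-run average. We compare it with the current level and stop at a geometric time, which yields a finite-sample identity.

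The negative results belong to the theory of similar regions \citep{linnik1968}. They use completeness of the order statistics \citep{lehmann2005}, a Cram\'er--Rao argument, and spectral synthesis for subspaces \citep{rudin1962}. We have not seen the rigidity theorem elsewhere.

\section{Theoretical Guarantees}\label{sec:theory}

We begin with coverage. No moment, density or design condition is needed.

\begin{theorem}\label{thm:valid}
For all $n$, $\alpha$ and $m_0$, \ERCP\ has the following properties.
\begin{enumerate}
\item[(a)] If $(X_i,V_i)_{i=0}^n$ are exchangeable, then $\prob(V_0\in\C(X_0))=1-\alpha$.
\item[(b)] For every $P\in\M(\F)$, almost surely, $\prob(V_0\in\C(X_0)\mid X_0,X_1,\dots,X_n)=1-\alpha$.
\end{enumerate}
\end{theorem}

Accuracy requires a condition on the noise. The method does not use the constants in this condition.

\begin{assumption}\label{H:noise}
The noise $\eps$ has variance at most $\sigma^2$ and a density bounded by $L$.
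\end{assumption}

\begin{theorem}\label{thm:rate}
Let $P\in\M(\F)$ satisfy \Hyp{H:noise}. With $m_0=1$, \ERCP\ satisfies
\begin{equation}\label{eq:rate}
R_n(\C,P)\le C_\alpha(1+L^2\sigma^2)\,\frac{r_n}{n},
\end{equation}
where $C_\alpha$ depends only on $\alpha$. Suppose further that $D=\dim\F<\infty$ and that $f(X)$ has no atoms for each nonconstant $f\in\F$. With $m_0=MD$ and $n\ge4M(MD+1)$, the bound \eqref{eq:rate} still holds, and $\C(X_0)$ is almost surely a half-line with a finite right endpoint.
\end{theorem}

The construction also applies directly to a multivariate response with an unknown regression function.

\begin{corollary}\label{cor:multi}
Let $V$ take values in $\R^d$, let $s\colon\R^d\to\R$ be $1$-Lipschitz, and replace each residual $e$ in Section~\ref{sec:impl} by $s(e)$. Theorem~\ref{thm:valid} holds, with model \eqref{eq:model} and each coordinate of $\tau$ in $\F$. Theorem~\ref{thm:rate} holds if $\E\eps=0$, $\E\|\eps\|^2\le\sigma^2$, and $s(\eps)$ has a density bounded by $L$. Here the oracle is $\{v\colon s(v-\tau(x))\le Q_{1-\alpha}(P_{s(\eps)})\}$, and half-lines become translated sublevel sets of $s$.
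\end{corollary}

With $V=Y$ and $s=\|\cdot\|$, we get bounded prediction intervals or balls. They are conditionally exact in the linear model with arbitrary i.i.d.\ errors and marginally exact outside it. These three results are proved in Appendices~\ref{app:resid}--\ref{app:main}.

\paragraph{Conformalizing an arbitrary exact method.}
The second application of Algorithm~\ref{alg} does not use the form of the model.

\begin{theorem}\label{thm:wrap}
Let $\mathcal P$ be any model. For $N\ge1$ and $|\beta-\alpha|\le\gamma$, let $\A_{N,\beta}$ be a method on $N$ observations, measurable in $\beta$, that is conditionally exact on $\mathcal P$ at level $\beta$. Run Algorithm~\ref{alg} with $N=n$, $b=\alpha$, $n_0=2$, the holdout rule, and the coin flip as terminal rule. The resulting method $\C$ is marginally exact, and it is conditionally exact on $\mathcal P$.

Suppose that, under some $P$ with continuous conditional laws, $\E[\delta_\beta(\A_{N,\beta})^2]\le aN^{-t}$ for all $N\le n$ and all such $\beta$, where $a\ge1$ and $t\in(0,1]$. Then $R_n(\C,P)\le C_\alpha an^{-t}$.
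\end{theorem}

The proof is given in Appendix~\ref{app:wrap}.

\paragraph{Nonlinear classes.}
\ERCP\ replaces $\T$ by its span, which may be far larger. We now show that every exact method does so implicitly, under the following condition.

\begin{assumption}\label{H:exp}
For every design $\bx$ and all $\xi_1,\dots,\xi_k\in\R^{n+1}$, if the functions $t\mapsto\ip{\xi_j}{t}$ are pairwise distinct on $\T(\bx)$, then the functions $t\mapsto e^{\ii\ip{\xi_j}{t}}$ are linearly independent on $\T(\bx)$.
\end{assumption}

\begin{proposition}\label{prop:exp}
\Hyp{H:exp} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\T=\{\tau_\theta\colon\theta\in\Theta\}$, where $\Theta$ is an open Euclidean ball around $0$, $\tau_0=0$, and each $\theta\mapsto\tau_\theta(x)$ extends to an entire function.
\item[(b)] $\T=\{cg_\theta\colon c\in\R,\ \theta\in\Theta\}$, where $\Theta$ is a connected open Euclidean set and each $\theta\mapsto g_\theta(x)$ is real analytic.
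\item[(c)] $\T=\{\log(1+\theta g)\colon|\theta|<1\}$, where $|g|\le1$.
\end{enumerate}
\end{proposition}

Case (b) includes tanh and sigmoid networks of a fixed architecture with a linear output layer. Case (c) is the multiplicative adjustment with a linear scale function.

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume \Hyp{H:exp}. A method that is conditionally exact on $\M(\T)$ is conditionally exact under every $P\in\M(\F)$ whose noise has a density. It is trivial at every design with $\dim\F(\bx)=n+1$.
\end{theorem}

Call $\T$ \emph{star-shaped} if $c\tau\in\T$ for all $\tau\in\T$ and $c\in[0,1]$. Sparse linear classes, regression trees and ReLU networks are star-shaped. Let $\phi$ be the standard normal density and $z_\alpha$ its $(1-\alpha)$-quantile.

\begin{theorem}\label{thm:lower}
Let $\C$ be conditionally exact on $\M(\T)$. Let $P\in\M(\T)$ have standard normal noise and any covariate law. If \Hyp{H:exp} holds, or if $\T$ is star-shaped and $\tau=0$, then
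\[
R_n(\C,P)\ge\Bigl(\frac{\phi(z_\alpha)}2\Bigr)^4\frac{r_n}{n+1}.
\]
\end{theorem}

The proofs are given in Appendices~\ref{app:reduce}--\ref{app:lower}. Standard normal noise satisfies \Hyp{H:noise} with $L\sigma\le1$. Combining Theorems~\ref{thm:valid}, \ref{thm:rate} and~\ref{thm:lower} therefore gives our main conclusion.

\begin{corollary}[Minimax risk of exact methods]\label{cor:minimax}
Suppose that $\T$ is star-shaped or satisfies \Hyp{H:exp}. For every covariate law $P_X$ and every $B\ge1$,
\[
c_\alpha\frac{r_n}n\le\inf_{\C}\ \sup_P\ R_n(\C,P)\le C_\alpha B^2\,\frac{r_n}n,
\]
with positive constants depending only on $\alpha$. The supremum is over $P\in\M(\T)$ with covariate law $P_X$ that satisfy \Hyp{H:noise} with $L\sigma\le B$. The infimum is over the methods that are conditionally exact on $\M(\T)$. The bounds are the same if marginal exactness is also required.
\end{corollary}

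For these classes, exact methods can approach the oracle if and only if $r_n=o(n)$. If nonzero members of $\F$ vanish only on $P_X$-null sets, this means precisely that $\F$ has finite dimension.

\paragraph{Other forms of rectification.}
\RCP\ aims to make one conditional quantile constant, which is weaker than \eqref{eq:model}. Normalized scores remove a center and a scale together. Neither model admits a nontrivial exact method, even in a minimal form.

\begin{theorem}\label{thm:boundary}
In both models below, the covariate law is arbitrary.
\begin{enumerate}
\item[(a)] Let $\mathcal P$ consist of the laws with conditional densities such that, for some $\theta\in\R$, $\prob(V\le\theta\mid X=x)=1-\alpha$ for all $x$. A method that is conditionally exact on $\mathcal P$ is trivial at every design with distinct points.
\item[(b)] Fix a measurable $g\colon\mathcal X\to\R$. Let $\mathcal P$ consist of the laws with $V=\mu+e^{\theta g(X)}\eps$, where $\mu,\theta\in\R$ and $\eps$ is independent of $X$. A method that is conditionally exact on $\mathcal P$ is trivial at every design for which the differences $g(x_i)-g(x_j)$, $i\ne j$, are pairwise distinct.
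\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:boundary}. The two design conditions hold almost surely if $X$, respectively $g(X)$, has no atoms.

\section{Examples}

Table~\ref{tab} applies the results to specific models. The feature map $\Phi$ has $D$ linearly independent coordinates, one of them constant, and its nonconstant linear combinations have no atoms. The function $g$ satisfies $|g|\le1$, and $g(X)$ has no atoms. In the purely multiplicative models $\eps>0$, and the theory is applied to $\log V$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Model for the score & Unknown parameters & Minimax risk of exact methods\\
\midrule
$\theta^\top\Phi(X)+\eps$ & $D$ & $\asymp\min\{1,D/n\}$\\
$e^{\theta^\top\Phi(X)}\eps$ & $D$ & $\asymp\min\{1,D/n\}$\\
$\theta^\top\Phi(X)+\eps$, $\|\theta\|_0\le1$ & one index, one coefficient & $\asymp\min\{1,D/n\}$\\
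$(1+\theta g(X))\,\eps$ & $1$ & only trivial methods\\
$e^{\theta g(X)}-1+\eps$ & $1$ & only trivial methods\\
$c\tanh(\theta g(X)+b)+\eps$ & $3$ & only trivial methods\\
$\mu+e^{\theta g(X)}\eps$ & $2$ & only trivial methods\\
\bottomrule
\end{tabular}
\caption{Exact conditional coverage with an unknown noise law. Triviality holds at almost every design.}\label{tab}
\end{table}

For the fourth and fifth rows, differentiation at $\theta=0$ shows that $\F(\bx)$ contains $g^k(\bx)$ for all $k\ge0$. It therefore equals $\R^{n+1}$ when the values $g(x_i)$ are distinct. For the sixth row, take $b=-\theta t$ and let $\theta\to\infty$. Then $\F(\bx)$ contains all the vectors $(\operatorname{sign}(g(x_i)-t))_i$, which again span $\R^{n+1}$. The last row is Theorem~\ref{thm:boundary}(b).

The second and fourth rows show that the parametrization of the scale matters. A log-linear scale allows exact coverage at the parametric rate. A linear scale, which agrees with it to first order, allows only trivial methods.

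\section{Conclusion}

An unknown rectifier and an unknown noise law do not by themselves prevent finite-sample conditional coverage. When the rectifiers span a space of small dimension, conditional and marginal coverage can both be exact at the parametric rate. For the nonlinear classes considered here, an exact method must pay for the whole span.

These results have limits. \ERCP\ is randomized and splits the sample many times. We have neither optimized $C_\alpha$ nor evaluated the method numerically. The negative results concern the equality \eqref{eq:exact}, which marginal exactness imposes. They do not rule out conservative methods or methods with a small nonzero coverage error.

\appendix
\section{Proofs}

We prove the results on \ERCP\ in the setting of Corollary~\ref{cor:multi}. The scalar case is $d=1$ and $s(e)=e$. Under \Hyp{H:noise} we may assume $\E\eps=0$, because $\F$ contains the constants. We write $\Lambda=1+L^2\sigma^2$. The constant $C$ is universal and $C_\alpha$ depends only on $\alpha$. Both may change from line to line.

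\subsection{Matched residuals and the two basic rules}\label{app:resid}

\begin{lemma}\label{lem:resid}
Consider an array with $\nu$ rows, $m+1$ columns and i.i.d.\ entries of law $P$. Put $\|w\|=\infty$ if \eqref{eq:weights} has no solution.
\begin{enumerate}
\item[(a)] Given that the weights exist, $e_0,\dots,e_{\nu-1}$ are exchangeable.
\item[(b)] If $P\in\M(\F)$ and the weights exist, then $e_j=\eps_{j0}-\sum_{i\ge1}w_i\eps_{ji}$, and these residuals are i.i.d.\ given the covariates.
\item[(c)] $\E\min\{1,\|w\|^2\}\le2\nu r_m/(m+1)$.
\item[(d)] If $\dim\F=D$, $f(X)$ has no atoms for each nonconstant $f\in\F$, and $m\ge\nu D$, then the weights exist almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Permuting the rows leaves \eqref{eq:weights} unchanged, which gives (a). For (b), apply \eqref{eq:weights} to the coordinates of $\tau$ and note that $w$ depends only on the covariates.

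For (c), let $E\subseteq\R^{m+1}$ be spanned by the vectors $(f(X_{j0}),\dots,f(X_{jm}))$ over all $f\in\F$ and all $j$. Let $\Pi$ be the orthogonal projector onto $E$, let $b_0$ be the basis vector of coordinate $0$, and put $h=\Pi_{00}$. Equation~\eqref{eq:weights} says that $\eta=(1,-w)$ is orthogonal to $E$. Any such $\eta$ satisfies
\[
1=\ip{\eta}{(I-\Pi)b_0}\le\|\eta\|\sqrt{1-h}.
\]
If $h<1$, equality is attained by $\eta=(I-\Pi)b_0/(1-h)$. Hence $\|w\|^2=h/(1-h)$ in all cases, and $\min\{1,\|w\|^2\}\le2h$. The columns are exchangeable, so $\E h=\E[\dim E]/(m+1)\le\nu r_m/(m+1)$.

For (d), let $\Phi$ be a basis of $\F$ and put $\Psi_i=(\Phi(X_{ji}))_{j<\nu}\in\R^{\nu D}$. These vectors are i.i.d., and the weights exist if $\Psi_0\in\operatorname{span}(\Psi_1,\dots,\Psi_m)$. A linear functional of $\Psi_0$ is a sum of independent terms $f_j(X_{j0})$, so it is either constant or without atoms. Every subspace thus has probability $0$ or $1$ under the law of $\Psi_0$. Each new column almost surely enlarges the span until the span has probability $1$. This takes at most $\nu D$ columns.
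\end{proof}

By (a) and (b), the randomized rank of $s(e_0)$ is uniform. Since $\E J/M=\beta$, the rank rule has miscoverage $\beta$ under every $P$. Under $P\in\M(\F)$, it has miscoverage $\beta$ given all the covariates.

\begin{lemma}\label{lem:pair}
Let $P\in\M(\F)$, and let $(\C,A)$ be the output of the paired rule at a fixed level $\beta\in(0,1)$. Then
\[
\prob(V_0\notin\C\mid\bX)=\E[A\mid\bX].
\]
Under the noise conditions of Corollary~\ref{cor:multi}, there is a function $\omega$, not depending on $\beta$, such that
\[
\E\bigl[\delta_\beta(\C)^2+(A-\beta)^2\mid X_0\bigr]\le\omega(X_0),\qquad \E\,\omega(X_0)\le C\Lambda r_m/m .
\]
\end{lemma}

\begin{proof}
Condition on the covariates and on parts 1 and 2, which fixes $q$. If the $j$th array has weights, its two residuals have the same law by Lemma~\ref{lem:resid}(b). Then $\1\{V_0\notin\C^{(j)}\}$ and $a_j$ have the same conditional mean. Otherwise both means are $\beta$. Averaging over $j$ proves the first claim.

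For a row of any array used by the rule, let $\zeta$ be the weighted sum of its noise variables in columns $1,\dots,m$. Put $\Delta=\min\{1,2L\|\zeta\|\}$, with $\Delta=1$ if there are no weights. We have $\E[\|\zeta\|^2\mid\bX]\le\sigma^2\|w\|^2$. Lemma~\ref{lem:resid}(c) with $\nu\le2$ gives
\begin{equation}\label{eq:Delta}
\E\Delta^2\le4\Lambda\,\E\min\{1,\|w\|^2\}\le16\Lambda r_m/m .
\end{equation}
For fixed $\zeta$ and $t$, the events $\{s(\eps-\zeta)\le t\}$ and $\{s(\eps)\le t\}$ can differ only if $|s(\eps)-t|\le\|\zeta\|$. Their symmetric difference thus has probability at most $\Delta$. We use this fact three times.

First, let $F$ be the CDF of $s(\eps)$, and let $\widehat F$ be the empirical CDF that defines $q$. Given part 1, the values behind $\widehat F$ are i.i.d. Their CDF $\widetilde F$ satisfies $\|\widetilde F-F\|_\infty\le\E[\Delta\mid\text{part 1}]$, where $\Delta$ belongs to a one-row array. The inequality $\prob(\|\widehat F-\widetilde F\|_\infty>t)\le2e^{-2mt^2}$ \citep{massart1990} gives $\E\|\widehat F-\widetilde F\|_\infty^2\le1/m$. Since $r_m\ge1$, the variable $\eta=\|\widehat F-F\|_\infty$ satisfies $\E\eta^2\le C\Lambda r_m/m$. As $F$ is continuous and $\widehat F(q-)\le1-\beta\le\widehat F(q)$, we have $|F(q)-(1-\beta)|\le\eta$.

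Second, let $\Delta_j$ and $\Delta_j'$ belong to rows $0$ and $1$ of the $j$th two-row array. When its weights exist, $\C^{(j)}=\{v\colon s(v-\tau(X_0)-\zeta)\le q\}$. Hence $\delta_\beta(\C^{(j)})\le\Delta_j+\eta$, which also holds when they do not exist.

Third, let $\mathcal S$ be generated by $X_0$ and parts 1--4. Given $\mathcal S$, the $a_j$ are i.i.d.\ in $[0,1]$, and their mean is within $\E[\Delta_1'\mid\mathcal S]+\eta$ of $\beta$. So
\[
\E[(A-\beta)^2\mid\mathcal S]\le1/m+2\E[(\Delta_1')^2\mid\mathcal S]+2\eta^2 .
\]
We can therefore take $\omega(X_0)=1/m+\E[2\Delta_1^2+2(\Delta_1')^2+4\eta^2\mid X_0]$. This does not involve $\beta$, and its mean is bounded by \eqref{eq:Delta} and the bound on $\E\eta^2$.
\end{proof}

\subsection{Analysis of the balancing algorithm}

Let $\G$ be a $\sigma$-field generated by some of the covariates, possibly none. Set $A_k=0$ for $k\ge\kappa$ and let $\HH_k=\sigma(\G,A_1,\dots,A_{k-1})$. The event $\{k<\kappa\}$ and the level $\beta_{k\wedge\kappa}$ are $\HH_k$-measurable.

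\begin{lemma}\label{lem:balance}
Let $\C$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] Suppose that $\prob(V_0\notin\C_k\mid\HH_k)=\E[A_k\mid\HH_k]$ on $\{k<\kappa\}$ for each $k$, and that $\prob(V_0\notin\C_{\mathrm{end}}\mid\HH_{K+1})=\beta_\kappa$. Then $\prob(V_0\notin\C\mid\G)=b$.
\item[(b)] Suppose that $\E[\delta_{\beta_k}(\C_k)^2+(A_k-\beta_k)^2\mid\HH_k]\le\omega_k$ on $\{k<\kappa\}$ for each $k$, where $\omega_k\geq0$ is $\G$-measurable. Then
\[
\E[\delta_b(\C)^2\mid\G]\le5\gamma^{-2}\sum_{k=1}^Ku^k\omega_k+u^K .
\]
\item[(c)] For $t\in(0,1]$, $\sum_{k\le K}u^kN_k^{-t}\le\rho^{-2}N^{-t}$. Moreover, $u^K\le n_0/(\rho\sqrt u\,N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The update is equivalent to $u^{k-1}\beta_k=\gamma u^kA_k+u^k\beta_{k+1}$. Summing over $k<\kappa$ gives, for every sample,
\begin{equation}\label{eq:budget}
b=\sum_{k<\kappa}\gamma u^kA_k+u^{\kappa-1}\beta_\kappa .
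\end{equation}
The variable $G$ is independent of everything else, and $\prob(G=k)=\gamma u^k$. Hence
\[
\prob(V_0\notin\C\mid\G)=\E\Bigl[\sum_{k<\kappa}\gamma u^k\1\{V_0\notin\C_k\}+u^{\kappa-1}\1\{V_0\notin\C_{\mathrm{end}}\}\Bigm|\G\Bigr].
\]
By the hypotheses and the tower property, the indicators may be replaced by $A_k$ and $\beta_\kappa$. Now apply \eqref{eq:budget}.

(b) Put $d_k=A_k-\beta_k$ for $k<\kappa$, and $d_k=0$ otherwise. Let $S=\sum_{k<G}d_k$, so that $\beta_{G\wedge\kappa}-b=-\gamma S$. The oracle sets are nested and have exact coverage. So if $G<\kappa$, then $\delta_b(\C)\le\delta_{\beta_G}(\C_G)+\gamma|S|$. If $\kappa\le G\le K$, the loop stopped early, so $|S|>1$. Since $\delta_b\le1$ and $2\gamma^2\le1$, in all cases
\[
\delta_b(\C)^2\le2\delta_{\beta_G}(\C_G)^2\1\{G<\kappa\}+S^2+\1\{G>K\}.
\]
The Cauchy--Schwarz inequality and $\sum_{j\ge1}j^{-2}\le2$ give $S^2\le2\sum_{k<G}(G-k)^2d_k^2$. The geometric law is memoryless and $\gamma\le1/12$, so
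\[
2\E\bigl[(G-k)^2\1\{G>k\}\bigr]=2u^k\,\E G^2\le\frac{4u^k}{(1-u)^2}=\frac{4(1+\gamma)^2}{\gamma^2}\,u^k\le5\gamma^{-2}u^k .
\]
Also $2\prob(G=k)\le5\gamma^{-2}u^k$ and $\prob(G>K)=u^K$. Taking expectations proves (b).

(c) For $k\le K$ we have $N_k\ge\rho Nu^{k/2}/2$. The sum is thus at most $(2/\rho)N^{-t}\sum_{k\ge1}u^{k/2}\le\rho^{-2}N^{-t}$. By the definition of $K$, $\rho Nu^{(K+1)/2}<n_0$. The last claim follows because $u^K\le u^{K/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wrap}}\label{app:wrap}

With the holdout rule, $A_1,\dots,A_{k-1}$ depend only on earlier blocks and their seeds. They are independent of $\mathcal D_k$ and of the test pair. All the $A_k$ are likewise independent of the terminal observations and the test pair.

Let $P$ be arbitrary and let $\G$ be trivial. Given $\HH_k$ and the first half of $\mathcal D_k$, the test pair and each held-out pair have law $P$. So $\prob(V_0\notin\C_k\mid\HH_k)=\E[A_k\mid\HH_k]$. The terminal rule is marginally exact at each level. Lemma~\ref{lem:balance}(a) gives marginal exactness.

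Let $P\in\mathcal P$ and $\G=\sigma(X_0)$. By conditional exactness of the methods $\A_{N,\beta}$, both $\prob(V_0\notin\C_k\mid\HH_k)$ and $\E[A_k\mid\HH_k]$ equal $\beta_k$. The terminal rule is conditionally exact at each level. Lemma~\ref{lem:balance}(a) gives \eqref{eq:exact}.

For the risk, let $\G$ be trivial again. Condition on $\HH_k$ and the first half of $\mathcal D_k$. Then $A_k$ is an average of $\lfloor N_k/2\rfloor\ge N_k/3$ i.i.d.\ indicators. Their mean differs from $\beta_k$ by at most the conditional mean of $\delta_{\beta_k}(\C_k)$. By Jensen's inequality, Lemma~\ref{lem:balance}(b) applies with
\[
\omega_k=2a(N_k/2)^{-t}+3/N_k\le7aN_k^{-t}.
\]
Lemma~\ref{lem:balance}(c) then gives
\begin{equation}\label{eq:outer}
R_n(\C,P)\le C_\alpha\bigl(an^{-t}+n_0/n\bigr).
\end{equation}
Taking $n_0=2$ completes the proof. \qed

This argument works for any $n_0\ge2$ and any terminal rule that is exact in both senses. It uses $\A_{N,\beta}$ only for $n_0/2\le N\le n$.

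\subsection{Proof of Theorems~\ref{thm:valid} and~\ref{thm:rate} and Corollary~\ref{cor:multi}}\label{app:main}

If $n<n_0$, the coin flip is exact and has risk at most $1\le n_0/n$. Assume $n\ge n_0$.

\paragraph{Conditional coverage.}
Let $P\in\M(\F)$ and $\G=\sigma(\bX)$. In $\A_{N,b}$, the estimates $A_1,\dots,A_{k-1}$ involve $X_0$, but they involve neither $\eps_0$ nor the noise in later blocks or in the terminal observations. Given $\HH_k$, stage $k$ is therefore the paired rule at a fixed level. Given $\HH_{K+1}$, the terminal rule also runs at a fixed level. Lemma~\ref{lem:pair} and the exactness of the rank rule verify the hypotheses of Lemma~\ref{lem:balance}(a). So $\A_{N,b}$ has miscoverage $b$ given all the covariates.

Apply this to the test point and to each held-out point in the second application of Algorithm~\ref{alg}. With $\G=\sigma(\bX)$, we get $\prob(V_0\notin\C_k\mid\HH_k)=\beta_k=\E[A_k\mid\HH_k]$. The rank rule is again exact, and Lemma~\ref{lem:balance}(a) proves Theorem~\ref{thm:valid}(b).

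\paragraph{Marginal coverage.}
Appendix~\ref{app:wrap} gives marginal exactness for i.i.d.\ data. Now let $P$ put masses $p_1,\dots,p_k$ on distinct pairs. The miscoverage is
\[
\sum_{\mathbf n}\binom{n+1}{\mathbf n}p^{\mathbf n}q_{\mathbf n},
\]
where $\mathbf n$ ranges over count vectors with sum $n+1$, and $q_{\mathbf n}$ is the miscoverage when the corresponding multiset is put in uniformly random order. This homogeneous polynomial equals $\alpha(\sum_jp_j)^{n+1}$ on the simplex, and hence identically. Comparing coefficients gives $q_{\mathbf n}=\alpha$. Randomly reordering an exchangeable sequence does not change its law, so Theorem~\ref{thm:valid}(a) follows.

\paragraph{Risk.}
Consider $\A_{N,b}$ with $\G=\sigma(X_0)$. The block $\mathcal D_k$ is independent of $\HH_k$. The level $\beta_k$ may depend on $X_0$, but the function $\omega$ in Lemma~\ref{lem:pair} is the same for all levels. Also $\lfloor N_k/5\rfloor\ge N_k/10$, and $r_m\le r_n$ for $m\le n$. So Lemma~\ref{lem:balance}(b) applies with $\E\omega_k\le C\Lambda r_n/N_k$. By Lemma~\ref{lem:balance}(c),
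\[
\E[\delta_b(\A_{N,b})^2]\le C_\alpha(\Lambda r_n+m_0)/N .
\]
By \eqref{eq:outer} with $t=1$, the risk of \ERCP\ is at most $C_\alpha(\Lambda r_n+m_0)/n$. For $m_0=1$ this is \eqref{eq:rate}.

Under the additional conditions of Theorem~\ref{thm:rate}, $r_n=D$ and $m_0=Mr_n$, so \eqref{eq:rate} holds again. Every array has $\nu\le M$ and $m\ge m_0=MD$. By Lemma~\ref{lem:resid}(d), almost surely no coin flip is used. The paired rule then has a finite threshold. So does the rank rule, because $1\le J\le M-1$. \qed

\subsection{Reduction to a functional equation}\label{app:reduce}

From now on $d=1$, and $\eps=(\eps_0,\dots,\eps_n)$ denotes the noise vector. Presenting the observed pairs in random order changes neither \eqref{eq:exact} nor the risk. We assume that the method does so, and we include the order in its seed. For a design $\bx$, let $\psi(v)$ be the probability over the seed that $v_0\notin\C(x_0)$ when the data are $(x_i,v_i)_{i\ge1}$, minus $\alpha$. The function $\psi$ is bounded. The method is trivial at $\bx$ exactly when $\psi=0$ almost everywhere.

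A permutation $\pi$ of $\{0,\dots,n\}$ acts by $(\pi e)_i=e_{\pi^{-1}(i)}$. We write $\mathbf 1$ for the all-ones vector and $\widehat f$ for the Fourier transform of $f$ as a tempered distribution.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(a)] Fix the conditional laws $P_{V\mid X=x}$. If \eqref{eq:exact} holds for every covariate law, then $\int\psi\,\mathrm d\bigotimes_{i=0}^nP_{V\mid X=x_i}=0$ at every design.
\item[(b)] Let $f$ be bounded and measurable on $\R^{n+1}$. Then $\E f(\eps)=0$ for all i.i.d.\ noise with a density if and only if $\sum_\pi f(\pi e)=0$ for almost every $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put positive masses $p_j$ on the distinct points of $\bx$. The miscoverage given $X_0=x_0$ is $\sum_{\mathbf n}\binom n{\mathbf n}p^{\mathbf n}q_{\mathbf n}$, where $q_{\mathbf n}$ is the miscoverage at $x_0$ given that the observed covariates have counts $\mathbf n$. Comparing coefficients as in Appendix~\ref{app:main} gives $q_{\mathbf n}=\alpha$.

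(b) Take the noise density proportional to $\sum_{j=0}^np_j\1_{I_j}$, with bounded intervals $I_j$ and $p_j>0$. After clearing the normalization, $\E f(\eps)$ is a polynomial in $p$. The coefficient of $p_0\cdots p_n$ is the integral of $\sum_\pi f(\pi e)$ over $I_0\times\dots\times I_n$. If it vanishes for all boxes, the sum vanishes almost everywhere. The converse follows from exchangeability.
\end{proof}

We also need a classical fact on spectral synthesis, which we prove in the form used.

\begin{lemma}\label{lem:synth}
Let $E\subseteq\R^{n+1}$ be a linear subspace. Let $f_1,\dots,f_k$ be bounded measurable functions, and let $h_1,\dots,h_k\in C_c^\infty$ vanish on $E$. If $T=\sum_jh_j\widehat f_j$ is supported in $E$, then $T=0$.
\end{lemma}

\begin{proof}
The case $E=\R^{n+1}$ is immediate. Otherwise choose orthonormal coordinates $\xi=(\xi',\xi'')$ with $E=\{\xi''=0\}$. By Taylor's formula and a cutoff, $h_j=\sum_l\xi''_lh_{jl}$ with $h_{jl}\in C_c^\infty$. Let $\chi(\xi'')$ be smooth, compactly supported and equal to $1$ near $0$. The support condition gives, for every $\lambda>0$,
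\[
T=\chi(\xi''/\lambda)\,T=\lambda\sum_{j,l}\bigl[(\xi_l''/\lambda)\chi(\xi''/\lambda)\bigr]\,h_{jl}\,\widehat f_j .
\]
Each bracket is the Fourier transform of a finite measure whose total variation does not depend on $\lambda$. Each $h_{jl}$ is the Fourier transform of an integrable function. So $T$ is the Fourier transform of a function with supremum norm $O(\lambda)$. Let $\lambda\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Fix a design and let $W$ be the span of $\T(\bx)$. Put $\psi_\pi(e)=\psi(\pi e)$. For $t\in\R^{n+1}$ define
\[
U_t(e)=\sum_\pi\psi(t+\pi e),\qquad\text{so that}\qquad \widehat U_t(\xi)=\sum_\pi e^{\ii\ip{\pi\xi}{t}}\,\widehat\psi_\pi(\xi).
\]
By Lemma~\ref{lem:reduce}, $U_t=0$ almost everywhere for every $t\in\T(\bx)$. We show the same for every $w\in W$.

Suppose that $\widehat U_w\ne0$. For each $\xi$, write $\pi\sim_\xi\pi'$ if $\pi\xi-\pi'\xi$ is orthogonal to $W$. Choose $\xi^*\in\operatorname{supp}\widehat U_w$ for which this equivalence relation contains the fewest pairs. Consider the subspace
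\[
E=\{\xi\colon\pi\sim_\xi\pi'\text{ whenever }\pi\sim_{\xi^*}\pi'\}.
\]
Pairs that are inequivalent at $\xi^*$ stay inequivalent on an open neighborhood $O$ of $\xi^*$. By minimality, the relation at each point of $O\cap\operatorname{supp}\widehat U_w$ equals the relation at $\xi^*$. Thus
\begin{equation}\label{eq:supp}
O\cap\operatorname{supp}\widehat U_w\subseteq E .
\end{equation}

Let $\pi_1,\dots,\pi_k$ represent the classes of $\sim_{\xi^*}$. Since $\T(\bx)$ spans $W$, the functions $t\mapsto\ip{\pi_j\xi^*}{t}$ are pairwise distinct on $\T(\bx)$. By \Hyp{H:exp}, there are $t_1,\dots,t_k\in\T(\bx)$ such that the matrix $(e^{\ii\ip{\pi_j\xi}{t_l}})_{j,l}$ is invertible at $\xi=\xi^*$. Shrink $O$ so that it is invertible throughout $O$. There are then smooth functions $c_l$ on $O$ with
\[
e^{\ii\ip{\pi_j\xi}{w}}=\sum_{l=1}^kc_l(\xi)\,e^{\ii\ip{\pi_j\xi}{t_l}},\qquad j=1,\dots,k .
\]
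Choose $\chi\in C_c^\infty(O)$ with $\chi(\xi^*)\ne0$. For every permutation $\pi$, set
\[
h_\pi(\xi)=\chi(\xi)\Bigl(e^{\ii\ip{\pi\xi}{w}}-\sum_lc_l(\xi)\,e^{\ii\ip{\pi\xi}{t_l}}\Bigr).
\]
If $\xi\in E$ and $\pi\sim_{\xi^*}\pi_j$, then $\pi\xi$ and $\pi_j\xi$ have the same inner product with each vector of $W$. So $h_\pi$ vanishes on $E$. Since $\widehat U_{t_l}=0$ for all $l$,
\[
\sum_\pi h_\pi\widehat\psi_\pi=\chi\widehat U_w-\sum_l\chi c_l\widehat U_{t_l}=\chi\widehat U_w .
\]
By \eqref{eq:supp}, this distribution is supported in $E$. Lemma~\ref{lem:synth} gives $\chi\widehat U_w=0$, which contradicts $\xi^*\in\operatorname{supp}\widehat U_w$.

Hence $U_w=0$ almost everywhere for every $w\in W$. Since $U_{w+c\mathbf 1}(e)=U_w(e+c\mathbf 1)$, this extends to $w\in\F(\bx)$. By Lemma~\ref{lem:reduce}(b),
\begin{equation}\label{eq:span}
\E\psi(w+\eps)=0\quad\text{for all }w\in\F(\bx)\text{ and all i.i.d.\ noise with a density}.
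\end{equation}
The design was arbitrary, so the first claim follows. If $\F(\bx)=\R^{n+1}$, then \eqref{eq:span} says that the convolution of $\psi$ with a Gaussian density is zero. The Fourier transform of that density has no zeros, so $\psi=0$ almost everywhere. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}

(a) We use Borel's theorem \citep[Chapter VII]{lang1987}: if $g_1,\dots,g_k$ are entire functions of one variable and no difference $g_j-g_l$ with $j\neq l$ is constant, then $e^{g_1},\dots,e^{g_k}$ are linearly independent over $\mathbb C$.

The differences $\ip{\xi_j-\xi_l}{\tau_\theta(\bx)}$ are nonzero analytic functions of $\theta$. So they are all nonzero at some $\theta^*\in\Theta$, and they all vanish at $0$. Borel's theorem thus applies to $g_j(z)=\ii\ip{\xi_j}{\tau_{z\theta^*}(\bx)}$. A linear relation on $\T(\bx)$ holds for $z\in[0,1]$, hence for all complex $z$, so its coefficients vanish.

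(b) By analyticity, there is a $\theta^*$ at which the numbers $b_j=\ip{\xi_j}{g_{\theta^*}(\bx)}$ are distinct. The functions $c\mapsto e^{\ii cb_j}$ are linearly independent.

(c) Let $b_1,\dots,b_p$ be the distinct nonzero values among the $g(x_i)$. The $j$th exponential is $\prod_l(1+\theta b_l)^{\ii\eta_{jl}}$, where the vectors $\eta_j\in\R^p$ are pairwise distinct. Suppose that a combination with coefficients $c_j$ vanishes for real $\theta$ near $0$. Given $\mathbf k\in\mathbb Z^p$, continue this identity analytically along a loop based at $0$ that winds $k_l$ times around $-1/b_l$ for each $l$. Evaluating at the end of the loop gives $\sum_jc_je^{-2\pi\ip{\mathbf k}{\eta_j}}=0$. Distinct homomorphisms $\mathbb Z^p\to\mathbb C^\times$ are linearly independent, so all the $c_j$ vanish. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Condition throughout on $\bX=\bx$, and let $R(\bx)$ be the conditional mean of $\delta_\alpha(\C)^2$. Define $a\in\R^{n+1}$ by $a_i=\E[\1\{V_0\notin\C(x_0)\}\eps_i]$. For standard normal noise,
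\[
\frac{\mathrm d}{\mathrm dt}\,\E\psi\bigl(\tau(\bx)+tw+\eps\bigr)\Big|_{t=0}=\ip{a}{w}.
\]
Under \Hyp{H:exp}, equation~\eqref{eq:span} shows that $a$ is orthogonal to $\F(\bx)$. Suppose instead that $\T$ is star-shaped and $\tau=0$. By Lemma~\ref{lem:reduce}(a), the expectation vanishes for $t\in[0,1]$ when $w\in\T(\bx)$. It also vanishes when $w=\mathbf 1$, because the noise may be shifted. So $a$ is again orthogonal to $\F(\bx)$.

Let $h$ be the $(0,0)$ entry of the orthogonal projector onto $\F(\bx)$. As in Lemma~\ref{lem:resid}(c), orthogonality gives $a_0^2\le(1-h)\|a\|^2$. Therefore $ha_0^2\le\sum_{i\ge1}a_i^2$.

Let $Z$ be the miscoverage given $\eps_1,\dots,\eps_n$ and the seed. Then $|Z-\alpha|\le\delta_\alpha(\C)$, and $a_i=\E[(Z-\alpha)\eps_i]$ for $i\ge1$. Bessel's inequality gives
\[
ha_0^2\le\sum_{i\ge1}a_i^2\le\E(Z-\alpha)^2\le R(\bx).
\]
The events $\{V_0\notin\C(x_0)\}$ and $\{\eps_0>z_\alpha\}$ differ with probability $\E\delta_\alpha(\C)\le R(\bx)^{1/2}$. Since $\E[\1\{\eps_0>z_\alpha\}\eps_0]=\phi(z_\alpha)$, the Cauchy--Schwarz inequality gives $a_0\ge\phi(z_\alpha)-R(\bx)^{1/4}$.

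Put $c=\phi(z_\alpha)/2<1$. Either $R(\bx)\ge c^4$, or $a_0\ge c$ and $R(\bx)\ge c^2h$. In both cases $R(\bx)\ge c^4h$. Finally, average over the design. By exchangeability, $\E h=r_n/(n+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

\paragraph{The common-quantile model.}
Let $\mathcal B$ be the space of bounded measurable functions on $\R$ with compact support. Define
\[
\mathcal B_\theta=\Bigl\{f\in\mathcal B\colon\int_{-\infty}^\theta f=(1-\alpha)\int f\Bigr\},\qquad
I(f_0,\dots,f_n)=\int\psi(v)\prod_{i=0}^nf_i(v_i)\,\mathrm dv .
\]
The space $\mathcal B_\theta$ is spanned by its probability densities. Indeed, any $f\in\mathcal B_\theta$ becomes nonnegative after adding a large multiple of a density in $\mathcal B_\theta$ that is bounded away from zero on the support of $f$. The design points are distinct, so their conditional densities can be chosen separately. By Lemma~\ref{lem:reduce}(a) and multilinearity, $I$ vanishes on $\mathcal B_\theta^{n+1}$ for every $\theta$.

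We show that $I$ vanishes on $\mathcal B^{n+1}$, by induction on the number $k$ of arguments with nonzero integral. Choose $\theta$ to the right of the supports of all the arguments. Those with integral zero then belong to $\mathcal B_\theta$, which settles the case $k=0$. For $k\ge1$, replace the other arguments one at a time by members of $\mathcal B_\theta$ with the same integrals. Each replacement changes $I$ by a term with $k-1$ arguments of nonzero integral, and this term is zero. After all the replacements, every argument lies in $\mathcal B_\theta$. Thus $I=0$, and $\psi=0$ almost everywhere.

\paragraph{The location--scale model.}
Write $g_i=g(x_i)$, $S=\operatorname{diag}(e^{\theta g_i})$ and $B_\pi=S\pi S^{-1}$. Lemma~\ref{lem:reduce} gives $\sum_\pi\psi(\mu\mathbf 1+S\pi e)=0$ for almost every $e$. Substitute $e=S^{-1}v$ and take Fourier transforms. For all $\mu$ and $\theta$,
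\begin{equation}\label{eq:ls}
\sum_\pi e^{\ii\mu\ip{\xi}{a_\pi}}\,\widehat{\psi\circ B_\pi}(\xi)=0,\qquad a_\pi=B_\pi^{-1}\mathbf 1=\bigl(e^{\theta(g_i-g_{\pi(i)})}\bigr)_{i=0}^n .
\end{equation}

Suppose that $\widehat\psi\ne0$. Choose $\xi^*\in\operatorname{supp}\widehat\psi$ with the largest number of nonzero coordinates, and let $\mathcal I=\{i\colon\xi_i^*\ne0\}$. Let $\Gamma$ be the group of permutations that fix each element of $\mathcal I$. For $\pi\in\Gamma$, we have $\ip{\xi^*}{a_\pi}=\ip{\xi^*}{\mathbf 1}$. For $\pi\notin\Gamma$,
\[
\ip{\xi^*}{a_\pi-\mathbf 1}=\sum_{i\in\mathcal I,\ \pi(i)\ne i}\xi^*_i\bigl(e^{\theta(g_i-g_{\pi(i)})}-1\bigr).
\]
This sum is nonempty, and its exponents are distinct and nonzero. It is therefore a nonzero analytic function of $\theta$. Fix $\theta$ so that it is nonzero for every $\pi\notin\Gamma$. Then fix $\mu_0>0$ so small that the functions $z_\pi(\xi)=e^{\ii\mu_0\ip{\xi}{a_\pi}}$ satisfy $z_\pi(\xi^*)\ne z_{\mathrm{id}}(\xi^*)$ for every $\pi\notin\Gamma$.

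Let $p_\xi(z)=\prod_{\pi\notin\Gamma}(z-z_\pi(\xi))$. Combine the equations \eqref{eq:ls} for $\mu=0,\mu_0,2\mu_0,\dots$ using the coefficients of $p_\xi$, which are smooth in $\xi$. The terms with $\pi\notin\Gamma$ disappear, leaving
\begin{equation}\label{eq:ls2}
\sum_{\pi\in\Gamma}p_\xi\bigl(z_\pi(\xi)\bigr)\,\widehat{\psi\circ B_\pi}(\xi)=0 .
\end{equation}

Let $\chi$ be a smooth, compactly supported function of the coordinates in $\mathcal I$, with $\chi(\xi^*)\ne0$, such that all these coordinates are nonzero on its support. If $\mathcal I$ is empty, take $\chi=1$. Define $\psi'$ by $\widehat{\psi'}=\chi\widehat\psi$. This is a convolution of $\psi$ in the variables indexed by $\mathcal I$, so $\psi'$ is bounded. By the choice of $\xi^*$, the support of $\widehat{\psi'}$ is a compact subset of $E=\{\xi\colon\xi_i=0\text{ for all }i\notin\mathcal I\}$. For $i\notin\mathcal I$, apply Lemma~\ref{lem:synth} with $h$ equal to $\xi_i$ near this support and vanishing on $E$. It gives $\xi_i\widehat{\psi'}=0$. Hence $\psi'$ depends only on the variables indexed by $\mathcal I$.

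For $\pi\in\Gamma$, the matrix $B_\pi$ is block diagonal and is the identity on the coordinates in $\mathcal I$. Composition with $B_\pi$ thus commutes with the convolution and leaves $\psi'$ unchanged. So $\chi\,\widehat{\psi\circ B_\pi}=\chi\widehat\psi$. Multiplying \eqref{eq:ls2} by $\chi$ gives
\[
\Bigl(\chi(\xi)\sum_{\pi\in\Gamma}p_\xi\bigl(z_\pi(\xi)\bigr)\Bigr)\,\widehat\psi(\xi)=0 .
\]
At $\xi^*$, the smooth factor equals $\chi(\xi^*)\,|\Gamma|\,p_{\xi^*}(z_{\mathrm{id}}(\xi^*))\ne0$. This contradicts $\xi^*\in\operatorname{supp}\widehat\psi$. Therefore $\psi=0$ almost everywhere. \qed

\end{document}
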